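# Stabilizing Control Horizons of Stochastic Data-Driven Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic data-driven predictive controller of Li, Simpson-Porco and Smith re-plans every $N_{\rm c}$ steps and restarts its Kalman filter from an optimized state. We ask which control horizons $N_{\rm c}$ stabilize the plant. Assume Gaussian noise, a bounded constraint set, a risk level at most $1/2$, and feasibility at every control step. Then the loop is mean-square bounded if one explicit matrix has spectral radius below one, and diverges almost surely if that radius exceeds one. Both cases occur, so the stability guarantee stated for the method needs a further hypothesis.

We then study single-input single-output plants. Every finite set of positive integers is the set of destabilizing horizons of some plant under the method's own LQG gains. With freely chosen time-invariant gains, the horizon $2n$ suffices for every plant of order $n$ and is necessary on an open set. If the poles of a generic plant with Cauchy index $\sigma$ are multiplied by a sufficiently large factor, every time-invariant design needs $N_{\rm c}\ge n+\max(1,|\sigma|)$. This bound is attained on an open set for each possible $\sigma$. In the same regime, the shortest stabilizing horizon with LQG gains is $4n-2$ or $4n-1$.

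## I. Introduction

A receding-horizon controller computes a plan, follows it for $N_{\rm c}$ steps, and plans again. The control horizon $N_{\rm c}$ is usually regarded as a trade-off between performance and computation, with $N_{\rm c}=1$ as the safe but expensive choice.

Li, Simpson-Porco and Smith [1] introduced Stochastic Data-Driven Predictive Control (SDDPC) and proved that, with exact data and matched tuning, it reproduces a model-based Stochastic MPC (SMPC) scheme. To stay feasible under unbounded noise, both schemes let the optimizer choose an initial state between the current estimate and the previous prediction. The Kalman filter is then restarted from that choice. Re-planning can therefore erase measured information, and the control horizon becomes a stability parameter. This paper studies which of its values are safe.

*Related Work:* Interpolated initial states were introduced for state feedback in [2], [3], where the stabilizing feedback always acts on the measured state. A data-driven version appears in [4], and an earlier output-feedback scheme with a binary choice of initialization in [5]. For the schemes considered here, [1, Lemma 2 and Corollary 2.1] state a finite average cost for every $N_{\rm c}$. It is known that bounded inputs cannot stabilize an exponentially unstable plant under unbounded noise; see, e.g., [6]. That fact explains the case $N_{\rm c}=1$ below, but for longer horizons the inputs are generally unbounded.

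The closest work on periodic restarts comes from encrypted control. Murguia, Farokhi and Shames [7] reset a linear controller periodically and give sufficient matrix inequalities for stability. They leave open how the plant, for example through its unstable poles, affects their feasibility at a given period [7, Remark 1]. To our knowledge, the sharp lower bounds below are new in that setting as well.

Several tools are classical: the affine parameterization of finite-horizon feedback [8], the Cauchy index and its relation to Hankel forms [9], [10], the congruence of Loewner and Hankel matrices [11], and the use of scaling to relate stabilization to deadbeat control [12]. Our obstruction resembles the parity interlacing condition [13] in depending on real unstable poles, but it bounds a horizon.

*Contributions:* Under the assumptions in the abstract, we give a stability test for SMPC and SDDPC that is exact except at spectral radius one (Theorem 3). The remaining results concern single-input single-output (SISO) plants.

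- The destabilizing horizons of the LQG design can be any finite set (Theorem 4).
- The Cauchy index bounds the horizon from below for all time-invariant gains. The worst case is exactly $2n$ (Theorem 6 and Corollary 6.1), and generic strongly unstable plants obey a second sharp bound (Theorem 7).
- On generic strongly unstable plants, the LQG gains need $4n-2$ or $4n-1$ steps (Theorem 8).

*Organization:* Section II describes the controllers and the question. Section III states the results, Section IV works through two examples, and Section V concludes. Proofs are in the appendices.

*Notation:* We write $h:=N_{\rm c}$, and $\rho(\cdot)$ for the spectral radius. The signature $\operatorname{sig}$ of a real symmetric matrix is its number of positive eigenvalues minus its number of negative ones. For a sequence $g$, let $H(g):=(g_{i+j})_{0\le i,j<n}$. A property is *generic* if it holds outside the zero set of a nonzero polynomial in the entries of $(A,B,C)$.

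## II. Problem Statement

As in [1], the plant is a minimal system of order $n$,
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t. \tag{1}$$
The noises $w_t\sim\mathcal N(0,\Sigma^{\sf w})$ and $v_t\sim\mathcal N(0,\Sigma^{\sf v})$ and the square-integrable initial state are mutually independent. We assume that $\Sigma^{\sf v}\succ0$ and that $(A,\Sigma^{\sf w})$ is stabilizable. The stage cost is $J_t=\|y_t-r_t\|_Q^2+\|u_t\|_R^2$, with $Q,R\succ0$ and a bounded reference $r_t$.

### A. The Controllers

Both controllers use an internal model $(\hat A,\hat B,\hat C,\hat D)$ and fixed gains $K,L$. In SMPC the model is the plant itself. In SDDPC it is an auxiliary model built from data. We allow any internal model, so noisy data and arbitrary covariance tunings are covered.

At each control step $k\in\{0,h,2h,\dots\}$, an optimizer uses past data to select nominal inputs $\bar u_k,\dots,\bar u_{k+N-1}$, where $N\ge h$. It also selects a point $\mu_k$ on the segment joining the estimate and the nominal state inherited from the previous control step. Following [1, (7), (8), (10)], the controller then runs
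$$
\begin{aligned}
\bar x_{t+1}&=\hat A\bar x_t+\hat B\bar u_t,\qquad \bar y_t=\hat C\bar x_t+\hat D\bar u_t, &\bar x_k&=\mu_k,\\
\hat x_{t+1}&=\hat A\hat x_t+\hat Bu_t+L(y_t-\hat C\hat x_t-\hat Du_t), &\hat x_k&=\mu_k,\\
u_t&=\bar u_t-K(\hat x_t-\bar x_t).
\end{aligned}\tag{2}
$$
We call $(\bar u,\bar y)$ the *plan*. It must be constant over its last $\ell\le N$ steps, and each $\operatorname{col}(\bar u_t,\bar y_t)$ must lie in a tightened version of a polyhedron $\mathcal Z$. The tightening is nonnegative when the risk level is at most $1/2$.

**Assumption 1.** The set $\mathcal Z$ is bounded, the risk level is at most $1/2$, and the optimizer returns a feasible plan at every control step.

Boundedness and feasibility are the hypotheses of [1, Lemma 2], and the bound on the risk level is that of [1, Lemma 1].

*Remark 1 (Feasibility).* SMPC can meet Assumption 1 on every plant. For $\ell>n$, the terminal constraint forces a nominal equilibrium, and the shift argument of [1, Lemma 1] propagates feasibility. For $\mu_0=0$ and a large box $\mathcal Z$, the zero plan is feasible at $k=0$.

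By the *LQG design* we mean the SMPC design of [1]. It uses the exact model, the LQR gain $K$ for the stage cost, and the steady-state Kalman predictor gain $L$. By [1, Theorem 9], SDDPC with exact data and matched tuning produces the same trajectories.

### B. Our Objective: The Set of Stabilizing Horizons

We want to know, for given gains, which $h$ keep the true state bounded. We also want to know how small $h$ can be if the gains are chosen freely.

## III. Stabilizing Control Horizons

### A. A Stability Test

By (2), the difference $\xi_t:=\hat x_t-\bar x_t$ satisfies
$$\xi_{t+1}=A_{\rm c}\xi_t+L(y_t-\bar y_t),\qquad \xi_k=0,\qquad A_{\rm c}:=\hat A-\hat BK-L\hat C+L\hat DK.$$
With $\kappa_l:=KA_{\rm c}^{l-1}L$, the applied input is therefore
$$u_t=\bar u_t-\sum_{l=1}^{t-k}\kappa_l\,(y_{t-l}-\bar y_{t-l}),\qquad k\le t<k+h. \tag{3}$$
A *time-invariant design* is a law (3) with an arbitrary real matrix sequence $\kappa$. This includes every choice of internal model and fixed gains.

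Let $\mathcal K$ and $\mathcal G$ be the $h$-block lower triangular Toeplitz matrices with first block columns $\operatorname{col}(0,\kappa_1,\kappa_2,\dots)$ and $\operatorname{col}(D,CB,CAB,\dots)$. Let $\operatorname{col}(0,q_1,\dots,q_{h-1})$ be the first block column of $\mathcal Q:=(I+\mathcal K\mathcal G)^{-1}\mathcal K$. Define the *monodromy matrix*
$$M_h:=A^h-\sum_{l=1}^{h-1}\ \sum_{i+j=h-1-l}A^iB\,q_l\,CA^j. \tag{4}$$

**Lemma 2 (Dynamics Between Control Steps).** The closed loop (1), (3) satisfies
$$x_{(j+1)h}=M_hx_{jh}+\beta_j+\nu_j, \tag{5}$$
where $\beta_j$ is a fixed linear function of the current plan and $\nu_j$ is a fixed linear function of the noise on $[jh,(j+1)h)$. As $\kappa$ varies, $(q_1,\dots,q_{h-1})$ takes every value.

**Theorem 3 (Stability Dichotomy).** Let Assumption 1 hold.

(a) If $\rho(M_h)<1$, then $\sup_t\mathbb E[\|x_t\|^2+J_t]<\infty$.

(b) If $\rho(M_h)>1$, then almost surely
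$$\lim_{j\to\infty}\|x_{jh}\|^{1/j}=\rho(M_h),\qquad \lim_{T\to\infty}\frac1T\sum_{t<T}J_t=\infty.$$
The expected average cost also tends to infinity.

*Proof of Lemma 2 and Theorem 3.* See Appendix A.

We accordingly call $h$ *stabilizing* if $\rho(M_h)<1$ and *destabilizing* if $\rho(M_h)>1$. The prediction horizon, the interpolation penalty and the size of $\mathcal Z$ play no role in this classification.

Since $M_1=A$, re-planning at every step fails whenever $\rho(A)>1$. Thus the average-cost bound of [1, Lemma 2 and Corollary 2.1] does not hold as stated. Its proof sums expectations taken under the modelled Gaussian law centred at $\mu_k$, which need not be the conditional law of $x_k$ after an interpolation. Part (b) is asymptotic and does not say when divergence becomes visible in a simulation.

With an exact model, zero plan and zero noise, the pair $(x,x-\xi)$ obeys the usual observer-based closed loop. Hence
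$$M_h=\begin{bmatrix}I&0\end{bmatrix}\mathcal A^h\begin{bmatrix}I\\I\end{bmatrix},\qquad \mathcal A:=\begin{bmatrix}A-BK&BK\\0&A-LC\end{bmatrix}. \tag{6}$$
In particular, all sufficiently long horizons are stabilizing for the LQG design.

*Remark 2 (Testing from Data).* With exact data, the auxiliary model is a stabilizable and detectable realization of the plant's transfer function [1, Lemmas 4 and 5]. Evaluate (4) in that model. The sum maps into the reachable subspace and vanishes on the unobservable one. By the Kalman decomposition, the only additional eigenvalues are $h$-th powers of stable hidden modes. The test can therefore be run on the auxiliary model.

*Remark 3 (Keeping the Filter Running).* Suppose the LQG design resets only $\bar x_k$ and leaves $\hat x_k$ unchanged, in analogy with [2]. Then $u_t=-K\hat x_t+(\bar u_t+K\bar x_t)$. Under Assumption 1 with $N\ge n$, observability bounds the term in parentheses. The loop is a stable linear system with a bounded additional input, so it is mean-square bounded for every $h$. We make no claim about its closed-loop chance constraints.

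### B. The Destabilizing Horizons Can Be Any Finite Set

One might expect a single threshold in $h$, and no difficulty for stable plants. Neither is true.

**Theorem 4 (Arbitrary Patterns).** Let $\mathcal S$ be a finite set of positive integers. There are a minimal SISO plant with $D=0$ and positive definite $Q,R,\Sigma^{\sf w},\Sigma^{\sf v}$ for which the LQG design has
$$\rho(M_h)>1\ \text{ for } h\in\mathcal S,\qquad \rho(M_h)<1\ \text{ for } h\notin\mathcal S.$$
If $1\notin\mathcal S$, the plant can be taken open-loop stable. These properties persist under small perturbations of the plant, weights and covariances.

*Proof.* See Appendix B.

For example, there is a stable plant on which the controller diverges exactly when $N_{\rm c}$ is a prime below $100$.

### C. The Shortest Horizon over All Gains

From now on the plant is SISO, with transfer function $G(z)=D+C(zI-A)^{-1}B$. The *Cauchy index* of $G$ over a subset of $\mathbb R$ is the number of poles in that set where $G$ jumps from $-\infty$ to $+\infty$, minus the number where it jumps the other way. A simple real pole contributes the sign of its residue. Let $\sigma$ be the index over all of $\mathbb R$.

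The next lemma turns the choice of gains into a Hankel completion problem.

**Lemma 5 (Hankel Form).** There is a vector $\eta=(\eta_0,\dots,\eta_{2n-1})$, rational and continuous in the minimal triple $(A,B,C)$, with the following properties.

(a) The matrix $H_0:=H(\eta)$ is nonsingular and has signature $\sigma$.

(b) In a suitable basis, for each $h\le2n$, the matrices $M_h$ of all time-invariant designs are exactly
$$H_0^{-1}H(g),\qquad g\in\mathbb R^{2n-1},\quad g_k=\eta_{k+h}\ \text{ for } 0\le k<2n-h. \tag{7}$$

(c) Every $\eta\in\mathbb R^{2n}$ with $H(\eta)$ nonsingular comes from some minimal plant.

**Theorem 6 (Cauchy Index Obstruction).** For $a>0$, let $\iota_h(a)$ be the Cauchy index of $G$ over $\{\lambda\in\mathbb R:\lambda^h\ge a\}$. If $|\iota_h(a)|>\lfloor h/2\rfloor$, then for every time-invariant design $M_h$ has a real eigenvalue at least $a$. In particular, a stabilizing horizon satisfies $h\ge2|\iota_h(1)|$.

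*Proof of Lemma 5 and Theorem 6.* See Appendix C.

Call the plant *positive-residue* if
$$G(z)=D+\sum_{i=1}^n\frac{c_i}{z-\lambda_i},\qquad 0<\lambda_1<\dots<\lambda_n,\quad c_i>0.$$
These plants form an open set.

**Corollary 6.1 (The Worst Case Is $2n$).** Every plant has gains $K,L$ with $M_h=0$ for all $h\ge2n$. For a positive-residue plant, every time-invariant design has
$$\rho(M_h)\ge\lambda_1^h\qquad\text{for all } h\le2n-1. \tag{8}$$
If also $\lambda_1>1$, a stabilizing design exists if and only if $h\ge2n$.

*Proof.* Deadbeat gains make the $2n\times2n$ matrix $\mathcal A$ in (6) nilpotent. For (8), apply Theorem 6 with $a=\lambda_1^h$, where $\iota_h(a)=n$. ∎

*Remark 4 (Direct Feedthrough).* In [7], $D=0$ and the controller may have a term $\kappa_0$. This adds the term $l=0$ to (4) and frees one more entry in (7). The same proofs give Theorem 6 with $\lceil h/2\rceil$ in its hypothesis, and the exact worst-case reset period $2n-1$ for SISO plants.

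Theorem 6 gives no information when the residue signs cancel. For strongly unstable plants there is a further obstruction. We model strong instability by the *scaled plant* $(sA,B,C,D)$ with large $s>0$, which has the same index $\sigma$.

**Theorem 7 (Strongly Unstable Plants).** Let $h_\sigma:=n+\max(1,|\sigma|)$.

(a) For a generic plant there is $s_0$ such that, for all $s\ge s_0$, every $h<h_\sigma$ is destabilizing for every time-invariant design on the scaled plant.

(b) For each $n$ and each $\sigma$ with $|\sigma|\le n$ and $\sigma\equiv n \pmod 2$, the bound is attained on a nonempty open set of plants of order $n$ and index $\sigma$. For these plants and every $s>0$, some time-invariant design makes $M_{h_\sigma}$ nilpotent.

*Proof.* See Appendix D.

### D. The Shortest Horizon with LQG Gains

On strongly unstable plants, the LQG gains need almost twice the horizon of deadbeat gains.

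**Theorem 8 (LQG Threshold).** Let $A$ be invertible and $(A,\Sigma^{\sf w})$ controllable, and fix $Q,R,\Sigma^{\sf w},\Sigma^{\sf v}$. For all sufficiently large $s$, the LQG design for the scaled SISO plant satisfies the following.

(a) Every $h\ge4n-1$ is stabilizing.

(b) If the plant is generic, every $h\le4n-3$ is destabilizing.

(c) If the plant is positive-residue, every $h\le4n-2$ is destabilizing.

*Proof.* See Appendix E.

## IV. Case Study

### A. A Scalar Plant

Take $A=2$, $B=C=1$, $D=0$, with unit weights and covariances. Both Riccati equations have the solution $2+\sqrt5$, so $K=L=\varphi:=(1+\sqrt5)/2$. With $\alpha:=2-\varphi$, formula (6) gives the decreasing sequence $M_h=\alpha^{h-1}(\alpha+h\varphi)$.

| $N_{\rm c}$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $M_h$ | 2.000 | 1.382 | 0.764 | 0.382 |

Choose the constraints as in Remark 1. The optimization problem is then always feasible, yet the state diverges almost surely for $N_{\rm c}\in\{1,2\}$. It is mean-square bounded for $N_{\rm c}\ge3$. The deadbeat gains $K=L=2$ already give $M_2=0$.

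### B. Two Plants with the Same Poles

Let $G_\pm(z)=1/(z-2)\pm1/(z-3)$. By Corollary 6.1, the shortest stabilizing horizon for $G_+$ over all time-invariant designs is $4$.

For $G_-$, take $A=\operatorname{Diag}(2,3)$, $B=\operatorname{col}(1,1)$ and $C=[1,\,-1]$. The trace of $M_2$ is $13$ for every design, so $h\le2$ fails. At $h=3$, the choice $q_1=-35/2$, $q_2=331/4$ gives the nilpotent matrix
$$M_3=\frac{19}{4}\begin{bmatrix}-1&-1\\1&1\end{bmatrix}.$$
Changing the sign of one residue thus shortens the required horizon from $2n$ to $n+1$.

## V. Conclusions

When a predictive controller restarts its estimator and keeps its plans bounded, stability is governed by a periodically restarted linear compensator. The control horizon should therefore be checked with Theorem 3, or the filter kept running as in Remark 3. We have not settled the case $\rho(M_h)=1$, multivariable versions of Theorems 6–8, or the exact shortest horizon of an individual plant whose lower bound is below $2n$.

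## Appendix A. Proof of Lemma 2 and Theorem 3

Stack all signals over $[k,k+h)$, with $k=jh$. Then
$$y=\mathcal Ox_k+\mathcal Gu+\mathcal G_{\sf w}w+v,\qquad x_{k+h}=A^hx_k+\mathcal Cu+\mathcal C_{\sf w}w,$$
where $\mathcal O=\operatorname{col}(C,\dots,CA^{h-1})$, $\mathcal C=[A^{h-1}B,\dots,B]$, $\mathcal C_{\sf w}=[A^{h-1},\dots,I]$, and $\mathcal G_{\sf w}$ is the response to process noise. Substituting in (3) gives
$$u=(I+\mathcal K\mathcal G)^{-1}(\bar u+\mathcal K\bar y)-\mathcal Q(\mathcal Ox_k+\mathcal G_{\sf w}w+v).$$
Since $M_h=A^h-\mathcal C\mathcal Q\mathcal O$, this yields (5) with
$$\beta_j=\mathcal C(I+\mathcal K\mathcal G)^{-1}(\bar u+\mathcal K\bar y),\qquad \nu_j=(\mathcal C_{\sf w}-\mathcal C\mathcal Q\mathcal G_{\sf w})w-\mathcal C\mathcal Qv.$$
The map $\mathcal K\mapsto\mathcal Q$ is a bijection of strictly lower triangular block Toeplitz matrices, with inverse $\mathcal K=\mathcal Q(I-\mathcal G\mathcal Q)^{-1}$. This proves Lemma 2.

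Under Assumption 1, $\beta_j$ has a deterministic bound. If $\rho(M_h)<1$, then (5) bounds $x_{jh}$ in mean square. Between control steps, $x_t,u_t,y_t$ are fixed linear functions of $x_{jh}$, the plan and the noise. Part (a) follows.

For (b), let $\psi\ne0$ be a complex row vector with $\psi M_h=\lambda\psi$ and $|\lambda|=\rho(M_h)>1$.

**Claim 3.1.** The centred Gaussian variable $\psi\nu_j$ is not identically zero.

*Proof.* Otherwise $\psi\mathcal C\mathcal Q=0$, because $\Sigma^{\sf v}\succ0$. It follows that $\psi A^h=\lambda\psi$ and $\psi A^i\Sigma^{\sf w}=0$ for $0\le i<h$. The span of these rows $\psi A^i$ is invariant under $A$. It therefore contains a left eigenvector of $A$ that annihilates $\Sigma^{\sf w}$ and whose eigenvalue is an $h$-th root of $\lambda$. This contradicts stabilizability. ◆

Put $z_j:=\psi x_{jh}$. By (5), the limit $Z:=\lim_j\lambda^{-j}z_j$ exists almost surely.

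**Claim 3.2.** $\mathbb P\{Z=0\}=0$.

*Proof.* Let $\mathcal F_j$ be generated by $x_0$ and the noise before time $jh$. Let $U_j:=\sum_{i\ge0}\lambda^{-i-1}\psi\nu_{j+i}$. On the event $\{Z=0\}$,
$$|z_j+U_j|=\Big|\sum_{i\ge0}\lambda^{-i-1}\psi\beta_{j+i}\Big|\le c$$
for a deterministic constant $c$. The variable $z_j$ is $\mathcal F_j$-measurable. The Gaussian variable $U_j$ is independent of $\mathcal F_j$, and its law does not depend on $j$. By Claim 3.1, its real or imaginary part has positive variance. Hence
$$\mathbb P\{Z=0\mid\mathcal F_j\}\le\sup_{z\in\mathbb C}\mathbb P\{|z+U_0|\le c\}<1.$$
By Lévy's zero-one law, the left side converges almost surely to the indicator of $\{Z=0\}$. That indicator is therefore zero. ◆

Thus $\liminf_j\|x_{jh}\|^{1/j}\ge\rho(M_h)$. The matching upper bound follows from (5) and Gelfand's formula, since the noise grows at most linearly almost surely.

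Observability and $Q,R\succ0$ give a constant $c'$ with
$$\|x_k\|^2\le c'\sum_{t=k}^{k+n-1}\big(J_t+1+\|w_t\|^2+\|v_t\|^2\big).$$
Apply this at the last control step with $k+n\le T$. It shows that $\sum_{t<T}J_t$ grows exponentially almost surely. Fatou's lemma gives the statement about expectations. ∎

## Appendix B. Proof of Theorem 4

We construct a singular LQG problem with prescribed monodromy and then perturb it.

Choose $\varepsilon>0$ with $\varepsilon|\mathcal S|<1/2$, and $r\in(0,1)$ with $r^h+\varepsilon>1$ for all $h\in\mathcal S$. Define
$$X(\zeta)=\sum_{h\ge0}X_h\zeta^h:=\frac1{1-r\zeta}+\varepsilon\sum_{h\in\mathcal S}\zeta^h.$$
For $h\ge1$, we have $X_h>1$ on $\mathcal S$ and $0<X_h<1$ off $\mathcal S$. On the closed unit disc, $1/(1-r\zeta)$ has real part above $1/2$. So $X$ has neither zeros nor poles there.

Take a minimal realization $X(\zeta)=1-\zeta c(I-\zeta F_0)^{-1}b$. Then $F_0$ is Schur stable. So is $F:=F_0+bc$, the state matrix of a minimal realization of $1/X$. Put $a:=X_1=-cb$ and
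$$A=\begin{bmatrix}a&c\\0&F\end{bmatrix},\qquad B=C^{\sf T}=\begin{bmatrix}1\\0\end{bmatrix},\qquad D=0,\qquad g=\begin{bmatrix}1\\b\end{bmatrix}.$$
Set $Q=1$, $R=0$, $\Sigma^{\sf w}=gg^{\sf T}$ and $\Sigma^{\sf v}=0$. The Riccati equations are
$$
\begin{aligned}
P&=A^{\sf T}P(A-BK)+C^{\sf T}QC, & K&=(R+B^{\sf T}PB)^{-1}B^{\sf T}PA,\\
\Sigma&=(A-LC)\Sigma A^{\sf T}+\Sigma^{\sf w}, & L&=A\Sigma C^{\sf T}(C\Sigma C^{\sf T}+\Sigma^{\sf v})^{-1}.
\end{aligned}
$$

**Claim 4.1.** The matrices $P=C^{\sf T}C$ and $\Sigma=gg^{\sf T}$ are stabilizing solutions. The resulting $M_h$ has the eigenvalue $X_h$ together with the eigenvalues of $F^h$.

*Proof.* Since $CB=Cg=1$, the gains are $K=CA$ and $L=Ag$. The equations hold because $C(A-BK)=0$ and $(A-LC)g=0$. The matrix $A-BK=\operatorname{Diag}(0,F)$ is Schur stable. So is $A-LC=A(I-gC)$, which has the same spectrum as
$$(I-gC)A=\begin{bmatrix}0&0\\-ab&F_0\end{bmatrix}.$$

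The input does not reach the second state block. Hence $M_h$ is block upper triangular, with lower diagonal block $F^h$. By (6) and $C(A-BK)=0$, its upper left entry is $CA(A-LC)^{h-1}B$. For $h=1$ this is $a$. For $h\ge2$ it is
$$CA^2\operatorname{col}(0,-F_0^{h-2}b)=-(ac+cF)F_0^{h-2}b=-cF_0^{h-1}b=X_h,$$
where we used $a=-cb$. ◆

The required strict inequalities thus hold for the singular problem. Both inverted scalars in the Riccati equations equal one, so the equations are smooth near this point. The derivative of the control equation's residual in $P$ is
$$\Delta\mapsto\Delta-(A-BK)^{\sf T}\Delta(A-BK),$$
which is invertible. The same holds for the filter. By the implicit function theorem, all nearby data have stabilizing solutions with nearby gains. This also covers nearby $D$, since the Riccati equations of [1] depend smoothly on it.

On a small neighbourhood, $\|\mathcal A^h\|$ decays exponentially with uniform constants. Hence $\rho(M_h)<1$ for all large $h$ throughout that neighbourhood. After shrinking it, the finitely many remaining inequalities hold by continuity.

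The neighbourhood contains minimal plants with $D=0$ and $R,\Sigma^{\sf v},\Sigma^{\sf w}\succ0$. For these, the stabilizing solutions are the unique positive semidefinite solutions used by the LQG design. Finally, if $1\notin\mathcal S$, then $A=M_1$ is Schur stable. ∎

## Appendix C. Proof of Lemma 5 and Theorem 6

### A. Preliminary Results

The triples $(A,B,C)$ and $(A^{\sf T},C^{\sf T},B^{\sf T})$ are minimal realizations of the same function. So there is a unique invertible $W$ with
$$WA=A^{\sf T}W,\qquad WB=C^{\sf T},\qquad B^{\sf T}W=C.$$
Its transpose satisfies the same equations, so $W$ is symmetric.

We use the Hermite–Hurwitz theorem [9, Ch. XV]: if the strictly proper part of a real rational function has degree at most $n$ and expansion $\sum_k g_kz^{-k-1}$, then the function's Cauchy index over $\mathbb R$ is $\operatorname{sig}H(g)$.

For a real polynomial $\phi$, the form $W\phi(A)$ has entries $C\phi(A)A^{i+j}B$ in the basis $B,AB,\dots,A^{n-1}B$. These are the Markov parameters of the strictly proper part of $\phi G$. Therefore
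$$\operatorname{sig}\big(W\phi(A)\big)=\text{Cauchy index of }\phi G\text{ over }\mathbb R. \tag{9}$$

### B. Proof of Lemma 5

By observability, there is a unique vector $b$ such that $\pi_k:=CA^kb$ vanishes for $k<n-1$ and $\pi_{n-1}=1$. The matrix $T:=[b,Ab,\dots,A^{n-1}b]$ is invertible, because its product with the observability matrix is anti-triangular with unit antidiagonal.

Define $\eta_k:=b^{\sf T}WA^kb$ for all $k\ge0$. These are rational and continuous functions of the minimal triple. We have $T^{\sf T}WT=H_0$, so (9) gives (a). Also, $T^{\sf T}WA^hT=(\eta_{i+j+h})$.

Since $WA^\alpha B=(CA^\alpha)^{\sf T}$, the $(i,j)$ entry of $T^{\sf T}W\big(\sum_{\alpha+\beta=e}A^\alpha BCA^\beta\big)T$ is
$$\sum_{\alpha+\beta=e}\pi_{i+\alpha}\pi_{j+\beta}=\sum_{\alpha+\beta=i+j+e}\pi_\alpha\pi_\beta.$$
The extra terms on the right vanish, because each has an index below $n-1$. This matrix is therefore Hankel. Its entries are zero for $i+j<2n-2-e$ and one for $i+j=2n-2-e$.

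For $e=0,\dots,h-2$, these matrices span all $H(g)$ with $g_k=0$ for $k<2n-h$. The coefficients $q_l$ in (4) are free by Lemma 2, and $T^{-1}M_hT=H_0^{-1}T^{\sf T}WM_hT$. This proves (b).

For (c), set $A=H_0^{-1}(\eta_{i+j+1})$, $C=[0,\dots,0,1]$ and $B=H_0^{-1}C^{\sf T}$. Then $A$ is a companion matrix and $(A,C)$ is observable. The identities $H_0A=A^{\sf T}H_0$ and $H_0B=C^{\sf T}$ give controllability. Here $W=H_0$ and $T=I$, so the construction returns the given $\eta$. ∎

### C. Proof of Theorem 6

The hypothesis implies $h<2n$. Suppose $M_h$ has no real eigenvalue at least $a$. Choose $a'<a$ so close to $a$ that $M_h$ has no eigenvalue in $[a',\infty)$ and $A^h$ has none in $[a',a)$.

The symmetric matrix $W(zI-M_h)$ is nonsingular for all real $z\ge a'$, so its signature is constant there. Letting $z\to\infty$ identifies that constant. Together with (9), this gives
$$\operatorname{sig}W(a'I-M_h)=\sigma,\qquad \operatorname{sig}W(a'I-A^h)=\sigma-2\iota_h(a).$$
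Both forms are nonsingular, so their numbers of positive eigenvalues differ by $|\iota_h(a)|$.

By (7), the two forms agree on the span of the first $n-\lfloor h/2\rfloor$ columns of $T$, where all indices satisfy $i+j<2n-h$. Intersecting a maximal positive subspace of either form with this span shows that the two numbers differ by at most $\lfloor h/2\rfloor$. This contradicts the hypothesis. ∎

## Appendix D. Proof of Theorem 7

By (4), the achievable monodromy matrices of the scaled plant are $s^h$ times those of the original plant. It therefore suffices to study the family (7). Put $d:=2n-h$.

### A. The Lower Bound

**Claim 7.1.** If $g$ is real and $H_0^{-1}H(g)$ is nilpotent, then $\operatorname{rank}H(g)\le n-\max(1,|\sigma|)$.

*Proof.* The matrix $zH_0-H(g)$ is nonsingular for real $z\ne0$. Its signature is therefore $\sigma$ for $z>0$ and $-\sigma$ for $z<0$. At most $\dim\ker H(g)$ eigenvalues can change sign at $z=0$, so $\dim\ker H(g)\ge|\sigma|$. The kernel is also nontrivial, by nilpotency. ◆

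Assume that all leading principal minors of $H_0$ are nonzero. For $1\le d\le2n-1$, define the complex algebraic cone
$$Y:=\{g\in\mathbb C^{2n-1}:\ H_0^{-1}H(g)\text{ is nilpotent},\ \operatorname{rank}H(g)\le d-1\}.$$

**Claim 7.2.** If $g\in Y$ and $g_k=0$ for all $k<d-1$, then $g=0$.

*Proof.* Otherwise let $k\ge d-1$ be the first index with $g_k\ne0$. If $k<n$, the leading block of $H(g)$ of size $k+1$ is anti-triangular and nonsingular. The rank is then at least $d$, a contradiction.

If $k\ge n$, then $H(g)=\operatorname{Diag}(0,V)$ with $V$ nonsingular of size $2n-1-k$. The matrix $H_0^{-1}H(g)$ is block triangular, with lower diagonal block $(H_0^{-1})_{22}V$. By Jacobi's complementary minor identity and the assumption on $H_0$, this block is nonsingular. This contradicts nilpotency. ◆

Now consider
$$Y_1:=\{g\in Y:\ g_k=\eta_{k+h}\text{ for } k<d-1\}.$$
This set is bounded, since normalizing an unbounded sequence in it would produce a limit contradicting Claim 7.2. A bounded complex affine variety is finite, so $Y_1$ is finite. It depends only on $\eta_0,\dots,\eta_{2n-2}$.

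Call $\eta$ *exceptional* if $\eta_{2n-1}=g_{d-1}$ for some $g\in Y_1$. The exceptional set is semialgebraic and has finite fibres along the last coordinate. Hence it lies in the zero set of a nonzero polynomial. By Lemma 5(c) and the rationality of $\eta$, a generic plant has nonzero leading minors and is non-exceptional for every $d$.

Fix such a plant and $h<h_\sigma$. Then $n-\max(1,|\sigma|)\le d-1$. By Claim 7.1, every real $g$ with $H_0^{-1}H(g)$ nilpotent belongs to $Y$.

Suppose the spectral radius tends to zero along a sequence in (7). If the sequence has a bounded subsequence, a limit point lies in $Y_1$ and satisfies $g_{d-1}=\eta_{2n-1}$, which was excluded. Otherwise, normalizing gives a nonzero element of $Y$ whose first $d$ entries vanish, contradicting Claim 7.2.

So the spectral radius on (7) is at least some $\delta_h>0$. For the scaled plant it is at least $s^h\delta_h$, which proves (a).

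### B. Sharpness

Replacing $B$ by $-B$ changes the sign of $\sigma$ and preserves the achievable matrices. So assume $\sigma\ge0$, and take $h=h_\sigma$, so that $d=n-\max(1,\sigma)$. If $d=0$, deadbeat gains suffice. Let $d\ge1$.

For $\tau,c\in\mathbb R^d$, define $g=g(\tau,c)$ by
$$g_k=\tau_k\quad(0\le k<d),\qquad g_k=\sum_{l=1}^dc_l\,g_{k-l}\quad(k\ge d).$$
Then $\operatorname{rank}H(g)\le d$. Let $\Pi$ be the anti-identity matrix of size $d+1$. Put $X^*:=\operatorname{Diag}(\Pi,0)\in\mathbb R^{n\times n}$ and $\tau^*:=(0,\dots,0,1)$.

**Claim 7.3.** For all real $(X,\tau)$ near $(X^*,\tau^*)$, there is a real $c$ for which $XH(g(\tau,c))$ is nilpotent.

*Proof.* The matrix has at most $d$ nonzero eigenvalues. So it is nilpotent if and only if $f_j:=\operatorname{tr}\big((XH(g))^j\big)=0$ for $j=1,\dots,d$.

At $X=X^*$, these traces are those of the powers of the Toeplitz matrix $(g_{d-i+i'})_{0\le i,i'\le d}$. At $(\tau,c)=(\tau^*,0)$, this matrix is the lower shift $S$, so all $f_j$ vanish. Its derivative in $c_l$ there is $(S^{\sf T})^{l-1}$. Consequently
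$$\frac{\partial f_j}{\partial c_l}=j\operatorname{tr}\big(S^{j-1}(S^{\sf T})^{l-1}\big)=j(d+2-j)\,\delta_{jl}.$$
This Jacobian is invertible, and the implicit function theorem applies. ◆

Choose $\eta_0,\dots,\eta_{2d}$ so that the leading block of $H_0$ is $\Pi$. Set the remaining odd-indexed entries of $H_0$ to zero. Choose $\eta_{2d+2},\eta_{2d+4},\dots,\eta_{2n-2}$ successively, each positive and sufficiently large.

By the Schur complement formula, each step adds one positive eigenvalue, and the new inverse is arbitrarily close to the old inverse bordered by zeros. Thus $H_0^{-1}$ can be made arbitrarily close to $X^*$. If $\sigma\ge1$, then $d$ is even and $\operatorname{sig}H_0=1+(n-d-1)=\sigma$. If $\sigma=0$, then $H_0=\Pi$ has even size and signature zero.

Finally, take $\eta_{2n-1}$ so large that $\tau:=(\eta_h,\dots,\eta_{2n-1})/\eta_{2n-1}$ is close to $\tau^*$. With $c$ from Claim 7.3, the vector $\eta_{2n-1}\,g(\tau,c)$ satisfies (7) and gives a nilpotent matrix. The signature and both closeness conditions are open in $\eta$, so Lemma 5 yields a nonempty open set of plants. ∎

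## Appendix E. Proof of Theorem 8

Let $K_s,L_s$ be the LQG gains of the scaled plant, and let $M_h(s)$ be its monodromy matrices.

**Claim 8.1.** The eigenvalues of $s(sA-BK_s)$ and of $s(sA-L_sC)$ each converge, with multiplicity, to those of $A^{-1}$.

*Proof.* Let $\chi_s(z):=\det(zI-sA)$, and let $a_s$ be the characteristic polynomial of $sA-BK_s$ or of $sA-L_sC$. The return-difference identity [14] states that $a_s(z)a_s(1/z)$ is a positive multiple of $\chi_s(z)\chi_s(1/z)\Phi_s(z)$. With $G_s$ the scaled transfer function, $\Phi_s$ is, respectively,
$$R+Q\,G_s(z)G_s(1/z)\qquad\text{or}\qquad \Sigma^{\sf v}+C(zI-sA)^{-1}\Sigma^{\sf w}(z^{-1}I-sA^{\sf T})^{-1}C^{\sf T}.$$

Substitute $z=\omega/s$. For all but finitely many $\omega$, the value $\Phi_s(\omega/s)$ tends to $R+QD^2$ or to $\Sigma^{\sf v}$. The polynomials
$$s^{-2n}\omega^n\chi_s(\omega/s)\,\chi_s(s/\omega)\,\Phi_s(\omega/s)$$
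have degree at most $2n$. They therefore converge coefficientwise to a nonzero multiple of $\det(I-\omega A)$.

By Hurwitz's theorem, $n$ of their roots converge to the eigenvalues of $A^{-1}$. For large $s$, the corresponding points $z=\omega/s$ lie in the unit disc. Since $a_s$ is Schur stable, $z^na_s(1/z)$ has no zeros there, so these points are the roots of $a_s$. ◆

Let $\tilde{\mathcal A}$ and $\tilde M_h$ be given by (6) for the unscaled plant with gains $K_s/s$ and $L_s/s$. Then $M_h(s)=s^h\tilde M_h$. By Claim 8.1, the eigenvalues of $\tilde{\mathcal A}$ are $s^{-2}\omega_i(s)$, where the $2n$ numbers $\omega_i(s)$ converge to two copies of the spectrum of $A^{-1}$.

SISO gains depend continuously on the poles they assign. So $K_s/s$ and $L_s/s$ converge to the deadbeat gains. Writing $M_h^0$ for the deadbeat monodromy matrices, we obtain
$$s^{-h}M_h(s)\to M_h^0. \tag{10}$$

Let $\sum_{k<2n}c_{h,k}z^k$ be the remainder of $z^h$ modulo $\prod_i(z-\omega_i(s))$. The Cayley–Hamilton theorem for $s^2\tilde{\mathcal A}$ gives
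$$M_h(s)=s^{4n-2-h}\sum_{k=0}^{2n-1}s^{-2(2n-1-k)}\,c_{h,k}\,\tilde M_k. \tag{11}$$
The $c_{h,k}$ are entries of the $h$-th power of a companion matrix that stays bounded as $s\to\infty$. Hence, for large $s$,
$$\|M_h(s)\|\le c_1c_2^h\,s^{4n-2-h}$$
with constants independent of $h$ and $s$. For large $s$, this is below one for all $h\ge4n-1$ simultaneously, which proves (a).

For $h\ge2n-1$, the coefficient $c_{h,2n-1}$ is the divided difference of $z^h$ at the $\omega_i(s)$. It therefore equals their complete homogeneous symmetric polynomial of degree $h-2n+1$. Define $\gamma_j$ by $\sum_j\gamma_j\zeta^j=\det(I-\zeta A^{-1})^{-2}$. Then (11) gives
$$s^{h-4n+2}M_h(s)\to\gamma_{h-2n+1}\,M^0_{2n-1}\qquad(h\ge2n-1). \tag{12}$$

Suppose that none of $M_1^0,\dots,M_{2n-1}^0$ is nilpotent and none of $\gamma_0,\dots,\gamma_{2n-2}$ vanishes. Then (10) and (12) show that $\rho(M_h(s))\to\infty$ for every $h\le4n-3$. Positive-residue plants satisfy these conditions, by (8) and because all $\gamma_j$ are positive. Each condition can be written as the nonvanishing of a rational function of $(A,B,C)$, so the conditions hold generically. This proves (b).

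For (c), only $h=4n-2$ remains. The factor $(1-\zeta/\lambda_1)^{-2}$ alone gives $\gamma_{2n-1}\ge2n\,\lambda_1^{-(2n-1)}$. By (8) and (12),
$$\lim_{s\to\infty}\rho\big(M_{4n-2}(s)\big)=\gamma_{2n-1}\,\rho(M^0_{2n-1})\ge2n>1.\qquad∎$$
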